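# A Linking Condition for Localized Multiplier Rules in Approximate Optimization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta (2005) stated that every ε-minimum of a locally Lipschitz program in an Asplund space, with objective bounded below, lies within √ε of an almost feasible point satisfying the multiplier rule up to an error of norm √ε. We show that this distance estimate can fail even in Hilbert space, and we restore it under a topological condition: small cells on which the inequalities are strict should link the zero set of the equalities.

Under this condition, in any Banach space, a feasible point with optimality gap less than ε lies within ρ of an approximate Karush-Kuhn-Tucker point, in Clarke's sense, with error ε/ρ. No compactness, weak semicontinuity or condition on derivatives is needed. In Asplund spaces, if the condition holds at the nearby strictly feasible points, limiting subdifferentials can be used for the objective and the inequalities, the equalities being evaluated at a second point.

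We also prove a converse. For equality constraints describing a closed cone in a separable infinite-dimensional Hilbert space, the rule holds at the vertex for all descriptions and all objectives minimized there if and only if the linking condition holds.

**Key Words:** Approximate optimization, approximate KKT conditions, linking, limiting subdifferential, Hilbert manifold.

**AMS subject classification:** 90C46, 90C48, 49J52, 58B05.

## 1 Localizing the Multiplier Rule: Basic Motivation

The problem of minimizing $x\in R$ subject to $x^3=0$ has no Lagrange multiplier at its solution. Yet the equation $1+3\mu x^2=0$ can be solved for $\mu$ at every $x\neq0$. A multiplier rule that fails at a solution may thus hold at slightly infeasible points. This says something about the solution only if such points can be found close to it.

We study this question for the program

$$\min f(x)\quad\text{subject to}\quad x\in S=\{x\in X: g(x)\le 0,\ h(x)=0\},\tag{MP}$$

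where $X$ is a Banach space and $f:X\to R$, $g:X\to R^m$, $h:X\to R^r$ are locally Lipschitz. Vector inequalities are read componentwise, and $|\cdot|$ is the Euclidean norm. We write $B(x,\rho)$ for an open ball and $B^*$ for the closed unit ball of $X^*$. We put $Z=h^{-1}(0)$, with $h\equiv0$ and $Z=X$ when $r=0$.

Refining a result of Loridan (1982), Theorem 3.2 of Dutta (2005) asserts the following.

**(D)** *Let $X$ be Asplund, let $f$ be bounded below and let $x_0$ be an $\varepsilon$-minimum of* (MP). *Then there are an almost-$\varepsilon$-minimum $x^*$ with $\|x^*-x_0\|\le\sqrt\varepsilon$ and multipliers $\lambda\in R^m_+$, $\mu\in R^r$ such that*

$$0\in\partial_Lf(x^*)+\sum_{i=1}^m\partial_L(\lambda_ig_i)(x^*)+\sum_{j=1}^r\partial_L(\mu_jh_j)(x^*)+\sqrt\varepsilon B^*.$$

The proof applies Ekeland's principle to a penalty function. Since $x_0$ need not be an $\varepsilon$-minimum of that function, the argument gives everything except the distance estimate. With that estimate, (D) is false (Section 4), so a localized rule of this kind needs a further hypothesis.

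Our aim is to show that a purely topological hypothesis is enough. It concerns only the sets $Z$ and $\{g<0\}$, reduces to Slater's condition for convex programs, and allows all constraint derivatives to vanish on $S$. Section 2 introduces this *linking condition*. Section 3 derives localized rules from it, with Clarke subdifferentials in Banach spaces (Theorem 3.1) and in a two-point form with limiting subdifferentials in Asplund spaces (Theorem 3.2). The valid part of (D) is a special case of the second theorem. Section 4 shows that the condition is also necessary for cones in separable infinite-dimensional Hilbert space, if the rule is to hold for all data (Theorem 4.1).

In finite dimensions, local minimizers satisfy approximate KKT conditions without any qualification; see Andreani et al. (2010, 2011) and Mehlitz (2020). The infinite-dimensional results known to us that avoid constraint qualifications are of three types.

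- Some allow a degenerate alternative in which the objective plays no role (Mordukhovich and Wang (2002), Cuong et al. (2026)).
- Some have an error that is small only in the weak-star topology (Ngai and Théra (2002), Nghia (2012)).
- The rest obtain a norm-small error by excluding nearly feasible points with markedly lower objective values. Börgens et al. (2020, Proposition 3.3) do so through reflexivity and weak sequential semicontinuity. Kruger and Mehlitz (2022) assume lower semicontinuity of the objective relative to the constraint mapping.

The rules below have multiplier one for the objective and a norm-small error. They apply to problems for which the assumptions of the third group fail (Remark 3.1).

## 2 Basic Definitions and Results

**Definition 2.1.** A point $x\in S$ is an *$\varepsilon$-minimum* of (MP) if $f(x)\le\inf_Sf+\varepsilon$. A point $x\in X$ is an *almost-$\varepsilon$-minimum* if it satisfies the same inequality together with $g_i(x)\le\varepsilon$ and $|h_j(x)|\le\varepsilon$ for all $i,j$.

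We write $\partial^F$, $\partial_L$ and $\partial^\circ$ for the Fréchet, limiting and Clarke subdifferentials, $N^F$ for the Fréchet normal cone, and $\varphi^\circ(x;w)$ for the Clarke directional derivative. The three subdifferentials coincide for the sum of a continuous convex function and a $C^1$ function.

**Theorem 2.1 (Ekeland (1974)).** *Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space, let $\varphi(y_0)<+\infty$ and let $\kappa>0$. Then there is $y$ with $\varphi(y)+\kappa d(y,y_0)\le\varphi(y_0)$ which minimizes $\varphi+\kappa d(\cdot,y)$.*

**Lemma 2.1 (Clarke (1983), Sections 2.1 and 2.3).** *Let $\varphi$ be locally Lipschitz.*

*i) The function $\varphi^\circ(x;w)$ is upper semicontinuous in $x$. As a function of $w$, it is the support function of the convex weak-star compact set $\partial^\circ\varphi(x)$.*

*ii) One has $\partial^\circ(t\varphi)=t\,\partial^\circ\varphi$ for $t\in R$. Adding a function with zero strict derivative at $x$ does not change $\partial^\circ\varphi(x)$.*

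*iii) If $\beta$ is a locally Lipschitz function of a real variable and $\partial^\circ\beta(\varphi(x))\subseteq[0,a]$, then $\partial^\circ(\beta\circ\varphi)(x)\subseteq[0,a]\,\partial^\circ\varphi(x)$.*

**Lemma 2.2 (Fabian (1989), Mordukhovich and Shao (1996)).** *Let $X$ be Asplund and let $\varphi,\psi$ be Lipschitz near $y$.*

*i) Suppose that $y$ is a local minimizer of $\varphi+\kappa\|\cdot-y\|$ on a closed set $Z$, and let $\sigma>0$. Then there are $x\in X$ and $z\in Z$ arbitrarily close to $y$, and elements $p\in\partial^F\varphi(x)$ and $\xi\in N^F(Z,z)$, with $\|p+\xi\|\le\kappa+\sigma$.*

*ii) One has $\partial_L(\varphi+\psi)(y)\subseteq\partial_L\varphi(y)+\partial_L\psi(y)$. For a locally Lipschitz function $\beta$ of a real variable, $\partial_L(\beta\circ\varphi)(y)\subseteq\bigcup\{\partial_L(t\varphi)(y):t\in\partial_L\beta(\varphi(y))\}$.*

The following facts are needed only in Section 4.

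**Lemma 2.3.** *Let $T$ be a separable infinite-dimensional Hilbert space and $M$ a nonempty separable metrizable $C^\infty$ manifold modelled on $T$.*

*i)* (Palais (1966)) *If every continuous map from a finite-dimensional sphere into $M$ is homotopic to a constant, then $M$ is contractible.*

*ii)* (Burghelea and Kuiper (1969), Eells and Elworthy (1970)) *If $M$ is contractible, then it is $C^\infty$ diffeomorphic to $T$.*

*iii)* (Bessaga (1966)) *For every $s>0$ there is a $C^\infty$ diffeomorphism of $T\setminus\{0\}$ onto $T$ which is the identity outside $B(0,s)$.*

We now introduce our hypothesis. The notion of linking comes from critical point theory; see Benci and Rabinowitz (1979). Let $D^k$ be the closed unit ball of $R^k$, so that $D^0$ is a point with empty boundary. A *cell* is a continuous map $\gamma:D^k\to X$, for some $k\ge0$.

**Definition 2.2.** Let $U$ be open. A cell $\gamma:D^k\to U$ *links $Z$ in $U$* if $\gamma(\partial D^k)\cap Z=\emptyset$ and the image of every continuous $\gamma':D^k\to U$ with $\gamma'=\gamma$ on $\partial D^k$ meets $Z$.

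The *linking condition holds at $x_0\in S\cap U$ in $U$* if every neighbourhood of $x_0$ contains the image of a cell which lies in $\{g<0\}$ and links $Z$ in $U$. It *holds at $x_0$* if it holds at $x_0$ in some $U$.

The dimension of the cell may depend on the neighbourhood. If the condition holds in $U$, it holds in every smaller open neighbourhood of $x_0$.

**Proposition 2.1.** *Let $x_0\in S\cap U$. The linking condition holds at $x_0$ in $U$ in each of the following cases.*

*i) $U\subseteq Z$ (for instance, $r=0$) and $x_0\in\mathrm{cl}\{g<0\}$.*

*ii) There is a continuous $\tilde h:U\to R^k$, $k\ge1$, with zero set $Z\cap U$, and every neighbourhood of $x_0$ contains a cell $\gamma:D^k\to\{g<0\}$ such that $\tilde h\circ\gamma$ has no zero on $\partial D^k$ and has nonzero Brouwer degree.*

*iii) $h$ is a continuous polynomial map, and $x_0$ is a limit of points of $Z\cap\{g<0\}$ near which $Z$ is a $C^1$ submanifold of finite codimension.*

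*Moreover, it holds at $x_0$ in some ball in the following case.*

*iv) $r\geq 1$, $g(x_0)<0$, and $h(x_0-x)=-h(x_0+x)$ for all small $x$.*

*Proof.* For i), use cells of dimension zero. For ii), recall that the degree depends only on the boundary values.

For iii), let $z$ be one of the points in question and let $k$ be the codimension. If $k=0$, then $h\equiv0$ and i) applies. Otherwise let $\gamma$ parametrize a small flat $k$-ball centred at $z$ and transversal to $Z$. It lies in $\{g<0\}$ and meets $Z$ only at $z$. Suppose that $\gamma':D^k\to X\setminus Z$ has the same boundary values. We can approximate $\gamma'-\gamma$ uniformly by a map with finite-dimensional range vanishing on $\partial D^k$. Hence we may assume that both cells lie in a finite-dimensional affine subspace $A$.

The set $Z\cap A$ is algebraic, and near $z$ it is a manifold of dimension $\dim A-k$. Let $Y$ be the Zariski closure of a small semialgebraic neighbourhood of $z$ in $Z\cap A$. Then $Y\subseteq Z\cap A$, the two sets agree near $z$, and $\dim Y=\dim A-k$ (Bochnak et al. (1998), Section 2.8). A real algebraic set carries a fundamental class modulo 2 (Borel and Haefliger (1961)). As $A$ is contractible, the intersection number of $Y$ with any $k$-cycle is therefore zero modulo 2. But the cycle formed by $\gamma$ and $\gamma'$ meets $Y$ exactly once, transversally. This is a contradiction.

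For iv), take $x_0=0$ and suppose that the condition fails in every ball centred at $0$. Then there are small concentric balls $B_0\subseteq\dots\subseteq B_r$ such that $B_0\setminus Z\ne\emptyset$ and every map of a sphere into $B_{j-1}\setminus Z$ extends to a cell in $B_j\setminus Z$. Start with an odd map $S^0\to B_0\setminus Z$. Extending successively over upper hemispheres, and then by oddness, we obtain an odd map $S^r\to B_r\setminus Z$. Its composition with $h/|h|$ contradicts the Borsuk-Ulam theorem. □

Cases i) and ii) cover convex programs satisfying Slater's condition and smooth programs satisfying the Mangasarian-Fromovitz condition. They also cover a single equality constraint that takes both signs in every neighbourhood of $x_0$, however degenerate it may be.

## 3 Optimality Conditions

Loridan (1982), Dutta (2005) and Börgens et al. (2020) find multipliers by minimizing a penalty function. We instead deform a whole cell by a pseudo-gradient flow of the kind used by Chang (1981). If no approximate multipliers exist, the flow lowers the objective while keeping the constraints under control, and so pulls the cell off $Z$.

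Fix $x_0\in S$ and $\varepsilon,\rho>0$. Put $U=B(x_0,\rho)$ and $f_U=\inf_{S\cap U}f$. Both theorems assume that

$$f(x_0)<f_U+\varepsilon.\tag{3.1}$$

For $\eta>0$ define the open set

$$V_\eta=\{x\in U:\ g(x)<0,\ \ |h(x)|<\eta,\ \ f_U-\eta<f(x)<f(x_0)+\eta\}.$$

**Theorem 3.1.** *Let $X$ be a Banach space. Assume (3.1), and let the linking condition hold at $x_0$ in $U$. Then for every $\eta>0$ there exist $x^*\in V_\eta$, $\lambda\in R^m_+$ and $\mu\in R^r$ such that*

$$0\in\partial^\circ f(x^*)+\sum_{i=1}^m\lambda_i\partial^\circ g_i(x^*)+\partial^\circ\langle\mu,h\rangle(x^*)+\frac\varepsilon\rho B^*,\tag{3.2}$$

$$\sum_{i=1}^m\lambda_i|g_i(x^*)|+|\mu|\,|h(x^*)|\le\eta,\qquad\lambda_i=0\ \text{ if }\ g_i(x^*)<-\eta.\tag{3.3}$$

*Proof. Step 1: constants and the cell.* Put $\kappa=\varepsilon/\rho$ and $\alpha=\eta/(m+1)$. By (3.1) we can choose $c_0,c_1$ with

$$f_U-\eta<c_0<f_U\le f(x_0)<c_1<f(x_0)+\eta,\qquad c_1-c_0<\varepsilon.$$

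Then $\tau=(c_1-c_0)/\kappa<\rho$. Choose $d>0$ with $d\exp(\varepsilon/\alpha)<\eta$. Take a cell $\gamma:D^k\to U$ which links $Z$ in $U$ and whose image $K$ satisfies

$$K\subseteq B(x_0,\rho-\tau)\cap\{f<c_1\}\cap\{g<0\}\cap\{|h|<d\}.$$

By compactness there is $d_0\in(0,d)$ such that $|h|>d_0$ on $\gamma(\partial D^k)$.

*Step 2: auxiliary functions.* Write $\log^+=\max\{\log,0\}$. On $\{g<0\}$ define

$$b_i=\alpha\log^+\frac{\eta}{|g_i|}\quad(1\le i\le m),\qquad b_{m+1}=\alpha\log^+\frac{|h|}{d},\qquad b_{m+2}=\min\Big\{\varepsilon,\ \alpha\log^+\frac{d_0}{|h|}\Big\},$$

with $b_{m+1}=0$ and $b_{m+2}=\varepsilon$ on $Z$. The last two functions are constant near $Z$, so all the $b_j$ are locally Lipschitz. The set

$$A(x)=\partial^\circ f(x)+\sum_{j=1}^{m+2}[0,1]\,\partial^\circ b_j(x)$$

is convex and weak-star compact. Its support function is

$$s(x;w)=f^\circ(x;w)+\sum_{j=1}^{m+2}\max\{b_j^\circ(x;w),0\}.$$

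We claim that every element of $A(x)$ belongs to

$$\partial^\circ f(x)+\sum_i\lambda_i\partial^\circ g_i(x)+\partial^\circ\langle\mu,h\rangle(x)$$

for some $\lambda\ge0$ and $\mu$ satisfying (3.3) at $x$.

For $i\le m$, Lemma 2.1 gives $\partial^\circ b_i(x)\subseteq[0,\alpha/|g_i(x)|]\,\partial^\circ g_i(x)$, and $b_i$ vanishes near $x$ if $g_i(x)<-\eta$. If $h(x)=0$, take $\mu=0$. Otherwise put $n=h(x)/|h(x)|$. The function $|h|-\langle n,h\rangle$ has zero strict derivative at $x$. Hence both $\partial^\circ b_{m+1}(x)$ and $-\partial^\circ b_{m+2}(x)$ lie in $[0,\alpha/|h(x)|]\,\partial^\circ\langle n,h\rangle(x)$. Since $d_0<d$, at least one of $b_{m+1},b_{m+2}$ is constant near $x$. We can therefore take for $\mu$ a multiple of $n$ with $|\mu||h(x)|\le\alpha$. As $(m+1)\alpha=\eta$, the claim follows.

*Step 3: a vector field.* Suppose that the theorem is false. Put

$$O=\{x\in U: g(x)<0,\ |h(x)|<\eta,\ f(x)<c_1\},\qquad O_1=O\cap\{f>c_0\}\subseteq V_\eta.$$

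By Step 2, $A(x)\cap\kappa B^*=\emptyset$ for every $x\in O_1$. Weak-star separation gives a unit vector $w_x\in X$ with $s(x;w_x)<-\kappa$. The function $s$ is upper semicontinuous in its first argument and convex in its second. A locally Lipschitz partition of unity thus yields a locally Lipschitz map $w:O_1\to X$ with

$$\|w(x)\|\le1,\qquad s(x;w(x))<-\kappa.$$

Let $\zeta:R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,(c_0+f_U)/2]$ and to $1$ on $[f_U,\infty)$. The field $\zeta(f(x))w(x)$, extended by zero, is locally Lipschitz on $O$. Denote its flow by $\Phi_t$.

*Step 4: estimates along the flow.* Let $x(t)$ be a trajectory with $x(0)\in K$. For locally Lipschitz $\varphi$ one has $(\varphi\circ x)'(t)\le\varphi^\circ(x(t);x'(t))$ almost everywhere. Consequently

$$(f\circ x)'\le-\kappa\,\zeta(f\circ x),\qquad\big((f+b_j)\circ x\big)'\le0\quad(1\le j\le m+2)\tag{3.4}$$

almost everywhere. Points with $f\le(c_0+f_U)/2$ are at rest, so the total decrease of $f$ is at most $c_1-c_0<\varepsilon$. It follows that

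$$b_j(x(t))<b_j(x(0))+\varepsilon\qquad(1\le j\le m+2).\tag{3.5}$$

We show that the trajectory exists on $[0,\tau]$. Otherwise its maximal interval ends at some time $t^*\le\tau$. Its speed is at most one, so it converges as $t\uparrow t^*$ to a point $y\in U$, and $f(y)<c_1$. By (3.5) with $j\le m$, each $|g_i(x(t))|$ stays away from zero, whence $g(y)<0$. Since $b_{m+1}=0$ on $K$, (3.5) also gives $|h(y)|\le d\exp(\varepsilon/\alpha)<\eta$. Thus $y\in O$, contrary to maximality.

*Step 5: the contradiction.* We have $f(x(\tau))<f_U$. Indeed, otherwise $\zeta(f(x(t)))=1$ on $[0,\tau]$, and (3.4) would give $f(x(\tau))<c_1-\kappa\tau=c_0$. Since $x(\tau)\in U\cap\{g<0\}$, the definition of $f_U$ shows that $x(\tau)\notin Z$.

If $x(0)\in\gamma(\partial D^k)$, then $b_{m+2}(x(0))=0$. By (3.5), $b_{m+2}<\varepsilon$ along the whole trajectory, which therefore never meets $Z$.

Define

$$\gamma'(z)=\begin{cases}\Phi_\tau(\gamma(2z)),&|z|\le1/2,\\ \Phi_{2\tau(1-|z|)}\big(\gamma(z/|z|)\big),&1/2\le|z|\le1.\end{cases}$$

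This is a continuous map of $D^k$ into $U\setminus Z$ which agrees with $\gamma$ on $\partial D^k$. Its existence contradicts the choice of $\gamma$. □

**Corollary 3.1.** *Let $X$ be a Banach space and let $h$ be $C^1$.*

*i) Suppose that $f$ and each $g_i$ is the sum of a continuous convex function and a $C^1$ function. If $f(x_0)<\inf_Sf+\varepsilon$ and the linking condition holds at $x_0$ in $B(x_0,\sqrt\varepsilon)$, then the full conclusion of* (D) *holds, with $g(x^*)<0$.*

*ii) Suppose that $f$ and $g$ are $C^1$, and that $x_0$ is a local minimizer at which the linking condition holds. Then there are $x_n\to x_0$ with $g(x_n)<0$, and $\lambda^n\in R^m_+$, $\mu^n\in R^r$, such that*

$$\|f'(x_n)+g'(x_n)^*\lambda^n+h'(x_n)^*\mu^n\|\to0,\qquad\sum_i\lambda_i^n|g_i(x_n)|+|\mu^n||h(x_n)|\to0.$$

*Proof.* For i), take $\rho=\sqrt\varepsilon$ and $\eta=\inf_Sf+\varepsilon-f(x_0)\in(0,\varepsilon]$. The Clarke and limiting subdifferentials of the data agree. For ii), take $\rho=\eta=1/n$ and $\varepsilon=1/n^2$ with $n$ large. □

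**Remark 3.1.** Part ii) makes $x_0$ a strong AKKT point in the sense of Börgens et al. (2020), without reflexivity or weak semicontinuity. Its scope goes beyond the earlier results already in Hilbert space. On $R\times\ell_2$ let

$$f(s,x)=-s,\qquad h(s,x)=s^3\Big[(\|x\|^2-s^2)^2+\sum_{n\ge1}\frac{x_n^2}{n}\Big].$$

Here $S=\{s=0\}$ and $h'$ vanishes on $S$. The linking condition holds because $h$ changes sign. For fixed $s>0$, the points $(s,se_n)$ satisfy $h\to0$ and $f=-s$, and they converge weakly to an infeasible point. So condition (3.2) of Börgens et al. (2020) fails. The relative lower semicontinuity of Kruger and Mehlitz (2022, Definition 3.1) also fails near the minimizer $0$.

We next return to limiting subdifferentials. Put $S^-=Z\cap\{g<0\}$.

**Theorem 3.2.** *Let $X$ be Asplund. Assume (3.1), let $x_0\in\mathrm{cl}\,S^-$, and let the linking condition hold at every point of $S^-\cap U$. Then for every $\eta>0$ there exist $x^*,x^{**}\in V_\eta$ with $\|x^*-x^{**}\|<\eta$, and $\lambda\in R^m_+$, $\mu\in R^r$, such that*

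$$0\in\partial_Lf(x^*)+\sum_{i=1}^m\lambda_i\partial_Lg_i(x^*)+\partial^\circ\langle\mu,h\rangle(x^{**})+\frac\varepsilon\rho B^*,$$

*and (3.3) holds with $h(x^{**})$ in place of $h(x^*)$. If $h$ is $C^1$, the third term is $h'(x^{**})^*\mu$.*

*Proof.* Put $\kappa=\varepsilon/\rho$ and $\alpha=\eta/(m+1)$. By (3.1) there are $y_0\in S^-\cap V_\eta$ close to $x_0$, $\rho_1>0$ and $\kappa_1\in(0,\kappa)$ such that

$$C=\mathrm{cl}\,B(y_0,\rho_1)\subseteq U,\qquad f(y_0)-f_U<\kappa_1\rho_1.$$

Choose $a\in(0,\eta]$ with $a\le|g_i(y_0)|$ for all $i$. Put $P=\alpha\sum_i\log^+(a/|g_i|)$ on $\{g<0\}$ and $P=+\infty$ elsewhere. Then $P$ is lower semicontinuous, $P(y_0)=0$, and $f+P\ge f_U$ on $Z\cap C$.

Apply Theorem 2.1 to $f+P$ on $Z\cap C$ with constant $\kappa_1$. The resulting point $y$ lies in $S^-\cap V_\eta$ and satisfies $\|y-y_0\|<\rho_1$. It is therefore a local minimizer of $f+P+\kappa_1\|\cdot-y\|$ on $Z$.

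Let $N\subseteq V_\eta$ be an open ball about $y$ of diameter less than $\eta$, and put $\sigma=(\kappa-\kappa_1)/2$. Lemma 2.2 i) gives $x^*\in N$, $z\in Z\cap N$, $p\in\partial^F(f+P)(x^*)$ and $\xi\in N^F(Z,z)$ with $\|p+\xi\|\le\kappa_1+\sigma$. By Lemma 2.2 ii),

$$p\in\partial_Lf(x^*)+\sum_i\lambda_i\partial_Lg_i(x^*),\qquad0\le\lambda_i\le\frac{\alpha}{|g_i(x^*)|},$$

where $\lambda_i=0$ if $g_i(x^*)<-\eta$.

The point $z$ belongs to $S^-\cap U$. Choose $\rho_2>0$ so small that $B(z,\rho_2)\subseteq N$, the linking condition holds at $z$ in this ball, and

$$\langle\xi,x-z\rangle\le\frac\sigma2\|x-z\|\qquad\text{for }x\in Z\cap B(z,\rho_2).$$

Apply Theorem 3.1 at $z$ to the problem of minimizing $-\langle\xi,\cdot\rangle$ subject only to $h=0$, with $(\sigma\rho_2,\rho_2,\alpha)$ in place of $(\varepsilon,\rho,\eta)$. We obtain $x^{**}\in N$ and $\mu$ such that

$$\xi\in\partial^\circ\langle\mu,h\rangle(x^{**})+\sigma B^*,\qquad|\mu||h(x^{**})|\le\alpha.$$

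Since $\kappa_1+2\sigma=\kappa$, the conclusion follows. □

**Remark 3.2.** Theorem 3.2 contains (D) without its distance estimate, under the hypotheses of (D) alone. Choose $x_1\in S$ with $f(x_1)<\inf_Sf+\varepsilon$. Consider the program with the inequalities $g_i-\varepsilon\le0$ and $\pm h_j-\varepsilon\le0$, and no equalities. The point $x_1$ is strictly feasible, and Proposition 2.1 i) applies at all strictly feasible points. Take $\rho$ so large that $f(x_1)<\inf_Xf+\rho\sqrt\varepsilon$. Now apply the theorem at $x_1$, with $\rho\sqrt\varepsilon$ in place of $\varepsilon$ and with $\eta<\inf_Sf+\varepsilon-f(x_1)$. Since $\eta<\varepsilon$, at most one of the two multipliers attached to each $h_j$ is nonzero, and the inclusion in (D) follows.

## 4 Necessity of the Linking Condition

The linking condition is not needed in finite dimensions. We show that in separable infinite-dimensional Hilbert space it is exactly what is needed, when the feasible set is a cone described by equalities. Cones contain the origin and need not be convex.

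**Theorem 4.1.** *Let $H$ be a separable infinite-dimensional Hilbert space and let $Z\ne H$ be a closed cone. The following are equivalent.*

*i) $H\setminus Z$ is not contractible.*

*ii) The linking condition, with no inequality constraints, holds at $0$ in $H$.*

*iii) Whenever $h:H\to R^r$ is locally Lipschitz with zero set $Z$, $f$ is locally Lipschitz and attains its minimum over $Z$ at $0$, and $\varepsilon>0$, there are $x^*$ and $\mu$ with*

$$\|x^*\|\le\sqrt\varepsilon,\qquad0\in\partial^\circ f(x^*)+\partial^\circ\langle\mu,h\rangle(x^*)+\sqrt\varepsilon B^*.$$

*iv) Statement iii) holds in the special case where $r=1$, $h$ is $C^1$, and $f$ is convex, Lipschitz and bounded below.*

*Proof.* Assume i). By Lemma 2.3 i), some map $\partial D^k\to H\setminus Z$, with $k\geq1$, is not homotopic to a constant. Extend it to a cell $\gamma$ in $H$. Since $Z$ is a cone, $t\gamma$ links $Z$ in $H$ for every $t>0$, which gives ii). Theorem 3.1 shows that ii) implies iii), and iv) is a special case of iii).

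Now suppose that $H\setminus Z$ is contractible. We construct data violating iv).

*Step 1: coordinates and the objective.* Let $M$ be the set of unit vectors outside $Z$. It is open in the unit sphere and is a deformation retract of $H\setminus Z$, so it is contractible. Fix $e\in M$ and put $T=e^\perp$. Lemma 2.3 ii) gives a $C^\infty$ diffeomorphism $G_0:T\to M$. After an affine change of variable in $T$, we may assume that $G_0(0)=e$ and that $G_0'(0)$ is the inclusion of $T$ in $H$. Put

$$q(p)=1-\langle e,G_0(p)\rangle=\tfrac12\|G_0(p)-e\|^2.$$

As $p\to0$, we have $q(p)=(\tfrac12+o(1))\|p\|^2$ and $q'(p)p=(1+o(1))\|p\|^2$. Hence, for some $s_2>0$,

$$q(p)\le\|p\|^2,\qquad q'(p)p\ge q(p),\qquad\|G_0'(p)p\|\le1\qquad\text{if }\|p\|\le s_2.$$

Choose $\delta\in(0,1/4)$ so small that $s_1=\sqrt\delta<s_2$ and every unit vector $\omega$ with $1-\langle e,\omega\rangle\le3\delta$ lies in $G_0(\{\|p\|<s_2\})$. Define

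$$f(x)=(1-2\delta)\|x\|-\langle e,x\rangle.$$

This function is convex and Lipschitz. It satisfies $f(x)\ge\delta\|x\|$ on $Z$, and all its subgradients have norm at least $2\delta$.

By Lemma 2.3 iii), there is a diffeomorphism $\Delta:T\setminus\{0\}\to T$ equal to the identity outside $B(0,s_1/2)$. Put

$$G=G_0\circ\Delta,\qquad\varphi=f\circ G=q\circ\Delta-2\delta,\qquad W(p)=G'(p)p.$$

Our choices give

$$\varphi(p)\le-\delta\ \text{ if }0<\|p\|\le s_1,\qquad\varphi(p)\ge\delta\ \text{ if }\|p\|\ge s_2.\tag{4.1}$$

If $|\varphi(p)|<\delta$, then $s_1<\|p\|<s_2$, so $G=G_0$ near $p$ and $q(p)>\delta$. Therefore

$$|\varphi(p)|<\delta\quad\Longrightarrow\quad\varphi'(p)p\ge\delta\ \text{ and }\ \|W(p)\|\le1.\tag{4.2}$$

The formula $x=tG(p)$, with $t>0$ and $p\in T\setminus\{0\}$, gives smooth coordinates on $H\setminus Z$. In them, $\|x\|=t$ and $f(x)=t\varphi(p)$.

*Step 2: a descent field.* Put $b(p)=\delta^2/(1+\|W(p)\|^2)$, so that $0<b\le1$ and $b\|W\|\le\delta^2/2$. Consider the vector field

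$$\dot t=-t\varphi(p),\qquad\dot p=-b(p)p.$$

In $H$ it is $w(x)=-t\big(\varphi(p)G(p)+b(p)W(p)\big)$. Since $|\varphi|\le2$, we have $\|w(x)\|\le3t$. Furthermore,

$$f'(x)w(x)=-t\big(\varphi(p)^2+b(p)\,\varphi'(p)p\big).$$

If $|\varphi(p)|\ge\delta$, the bracket is at least $\delta^2/2$, because $|\varphi'(p)p|=|\langle e,W(p)\rangle|\le\|W(p)\|$. If $|\varphi(p)|<\delta$, it is at least $\delta^3/2$ by (4.2). Thus

$$\|w(x)\|\le3\|x\|,\qquad f'(x)w(x)\le-\tfrac12\delta^3\|x\|\qquad(x\notin Z).\tag{4.3}$$

*Step 3: first integrals.* For $s>0$ and a unit vector $\xi\in T$ put

$$\psi(s\xi)=\int_{s_1}^s\frac{\varphi(u\xi)}{b(u\xi)}\,\frac{du}{u}.$$

Then $\psi$ is smooth on $T\setminus\{0\}$ and $\psi'(p)p=\varphi(p)/b(p)$. The smooth map

$$\pi(x)=\big(\log t-\psi(p),\ p/\|p\|\big)$$

therefore satisfies $\pi'(x)w(x)=0$. It takes values in $Q=R\times\{\xi\in T:\|\xi\|=1\}$. The fibre over $(c,\xi)$ is the curve

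$$x(c,\xi,s)=\exp\big(c+\psi(s\xi)\big)\,G(s\xi),\qquad s>0.$$

By (4.1) and $b\le1$,

$$\psi(s\xi)\ge\delta\log\frac{s_1}s\quad(s\le s_1),\qquad\psi(s\xi)\ge\psi(s_2\xi)+\delta\log\frac s{s_2}\quad(s\ge s_2).$$

Fix $(c_0,\xi_0)\in Q$. For $(c,\xi)$ near this point, these bounds show that $\|x(c,\xi,s)\|<2$ forces $s$ into one compact interval $J\subseteq(0,\infty)$. The arc $x(c_0,\xi_0,J)$ is a compact subset of $H\setminus Z$. It has a neighbourhood at positive distance from $Z$ on which $\pi'$ is bounded. By compactness of $J$, that neighbourhood contains $x(c,\xi,J)$ for all $(c,\xi)$ sufficiently close to $(c_0,\xi_0)$.

Hence every point of $Q$ has a neighbourhood $N$ such that

$$\pi^{-1}(N)\cap B(0,2)\ \text{ has positive distance from }Z,\text{ and }\pi'\text{ is bounded on it.}\tag{4.4}$$

*Step 4: the constraint.* The space $Q$ is a separable subset of the Hilbert space $R\times T$. We can therefore choose smooth bump functions $\chi_n\ge0$ on $R\times T$, bounded and with bounded derivatives, such that the sets $\{\chi_n>0\}$ cover $Q$ and each $Q\cap\operatorname{supp}\chi_n$ lies in a neighbourhood satisfying (4.4).

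Extend $\chi_n\circ\pi$ by zero on $Z$. By (4.4), it is $C^1$ on $B(0,2)$, is bounded there together with its derivative, and vanishes near $Z\cap B(0,2)$. For sufficiently small coefficients $a_n>0$, the series

$$h_0=\sum_na_n\,\chi_n\circ\pi$$

converges uniformly on $B(0,2)$ together with its derivative. So $h_0\ge0$ is $C^1$ on this ball and has zero set $Z\cap B(0,2)$. Moreover, $h_0'=0$ on that set and $h_0'(x)w(x)=0$ off it.

A similar series of bump functions, supported in balls that cover $H\setminus Z$, gives a $C^1$ function $h_1\ge0$ on $H$ with zero set $Z$. Let $\zeta:H\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,3/2)$. Then $h=\zeta h_0+(1-\zeta)h_1$ is $C^1$ on $H$ and has zero set $Z$.

*Step 5: failure of the rule.* Let $\|x\|<1$ and $\mu\in R$. If $x\notin Z$, testing against $w(x)$ and using (4.3) gives

$$\|f'(x)+\mu h'(x)\|\ge\delta^3/6.$$

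If $x\in Z$, then $h'(x)=0$ and every subgradient of $f$ has norm at least $2\delta$. Finally, replacing $f$ by $\max\{f,-3\}$ makes it bounded below, preserves convexity, and changes nothing on $B(0,1)\cup Z$. Thus iv) fails whenever $\sqrt\varepsilon<\delta^3/6$. □

**Remark 4.1.** The complements of $\{0\}$ and of a closed half-space in $H$ are contractible. So (D) fails in Hilbert space at an exact minimizer, with a convex objective and one $C^1$ constraint. The function $h$ constructed above is nonnegative, so the constraint can also be read as $h\le0$. Hence the strict feasibility required in Definition 2.2 cannot simply be omitted.

The linking condition at a point is invariant under local homeomorphisms of the pair $(H,Z)$. Among feasible sets that are locally homeomorphic to cones in this sense, it is therefore the weakest topologically invariant hypothesis that guarantees the rule for equality constraints. We do not claim necessity for arbitrary closed sets.

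Even under the linking condition, the general statement cannot use limiting subdifferentials at a single point. The next example rests on nonreflexivity, as does Example 3.6 of Börgens et al. (2020).

**Proposition 4.1.** *On the Asplund space $X=R\times c_0$, with the maximum norm, let*

$$f(s,x)=\tfrac13\|x\|-|s|,\qquad h(s,x)=s\sum_{n\ge1}2^{-n}(x_n-|s|)^2.$$

*Then $h$ is $C^1$, its zero set is the hyperplane $Z=\{s=0\}$, the linking condition holds in $X$ at every point of $Z$, and $0$ minimizes $f$ on $Z$. Nevertheless, for all $(s,x)\in X$ and $\mu\in R$, every element of $\partial_Lf(s,x)+\mu h'(s,x)$ has norm at least $1/3$.*

*Proof.* Expanding the square shows that $h$ is $C^1$. No nonzero constant sequence belongs to $c_0$, so $h$ has the sign of $s$. This identifies $Z$, and Proposition 2.1 ii) gives the linking condition. Clearly $f\ge0$ on $Z$.

Put $u_n=x_n-|s|$. As an element of $R\times\ell_1$,

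$$h'(s,x)=\Big(\sum_n2^{-n}u_n^2-2|s|\sum_n2^{-n}u_n,\ \ \big(2s\,2^{-n}u_n\big)_n\Big).$$

Consider

$$w=\big(2s,(3|s|-x_n)_n\big)=\big(2s,(2|s|-u_n)_n\big)\in R\times\ell_\infty=X^{**}.$$

Substitution gives $\langle w,h'(s,x)\rangle=0$, and $\|w\|\le3|s|+\|x\|$.

Every $p\in\partial_Lf(s,x)$ has the form $(-\sigma,\xi/3)$, where $\sigma=\pm1$, $\sigma s=|s|$, $\|\xi\|_1\le1$ and $\langle\xi,x\rangle=\|x\|$. Hence

$$\langle w,p\rangle=-2|s|+|s|\sum_n\xi_n-\tfrac13\|x\|\le-\tfrac13\big(3|s|+\|x\|\big).$$

This proves the bound when $(s,x)\ne0$. At the origin, $h'=0$ and $\|p\|\ge1$. □

**Remark 4.2.** The inequality in (3.1) must be strict, and the constant $\varepsilon/\rho$ is sharp. In the Euclidean plane take

$$f(x,y)=2\sin y+(1+y^2)\max\{1-x,0\},\qquad h(x,y)=y^2.$$

The feasible set is a line, so the linking condition holds, and the origin has optimality gap exactly $1$. At points of the closed unit disc with $y\ne0$, the first component of the gradient of $f+\mu h$ is $-(1+y^2)$. At points with $y=0$, the second component of every Clarke subgradient is $2$. The error thus exceeds $1$ throughout the disc, so (3.2) fails for $\varepsilon=\rho=1$. Letting $\varepsilon\downarrow1$ with $\rho=1$ shows that $\varepsilon/\rho$ cannot be replaced by $\theta\varepsilon/\rho$ for any fixed $\theta<1$.
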